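\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Nor}{\mathcal{N}}

\begin{document}
\title{The Exact Price of a Prescribed Cardinality\\ in Big Data Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Large-scale variable selection often asks for a model with a given number $q$ of features, computed from a limited number of passes over the data. This paper determines, with the exact constant, how much prediction accuracy the two requirements cost. Consider an $s$-sparse linear model with noise level $\sigma$ and a very wide Gaussian design whose feature variances are at most one and whose smallest population eigenvalue is at least $1/\kappa$. For $q=\vartheta s$ with any $\vartheta>1$, the best worst-case prediction error is
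$(\kappa+\kappa^2/\vartheta+o(1))\cdot 2\sigma^2s\log p/n$.
The lower bound uses no complexity assumption. It applies to every algorithm that makes $o(s\log p)$ passes, with unlimited computation between them, and this range of passes cannot be enlarged. It extends to all polynomial-time algorithms if sparse principal component detection with a negative spike is hard. The bound is attained in polynomial time with $O(\sqrt{s\log p}\,\log n)$ passes by retaining features progressively and then killing them at random. In particular, no cooling schedule can tighten a cardinality constraint for free: the best attainable error increases as the model shrinks.
\end{abstract}

\section{Introduction}
This paper asks how well a model of prescribed size can predict when the design matrix is too large to be examined freely. We observe
\begin{equation}\label{model}
y=X\beta^*+\xi,\qquad \xi\sim\Nor(0,\sigma^2I_n),\qquad \|\beta^*\|_0\le s,
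\end{equation}
where $X=[x_1,\dots,x_p]\in\RR^{n\times p}$ is independent of $\xi$ and has independent $\Nor(0,\Sigma)$ rows, with $\Sigma$ unknown. The prediction error of an estimate $\hat\beta$ is $\|\hat\beta-\beta^*\|_\Sigma^2$, where $\|\beta\|_\Sigma^2=\beta^T\Sigma\beta$.

She, Shen and Barbu \cite{SSB} designed their slow kill algorithm around three goals, which can be put as follows.

(a) Prescribed size. The user chooses $q=\vartheta s$, and the estimate must have at most $q$ nonzero entries.

(b) Few passes. Each gradient evaluation touches all $p$ features, so the number of evaluations must be small.

(c) Accuracy under correlation. Best subset selection has error $O(\sigma^2s\log p/n)$ for every $\Sigma$ \cite{RWY}. A scalable method should come as close to this as possible.

The guarantees in \cite{SSB}, like those for iterative hard thresholding \cite{JTK}, require $\vartheta$ to be of the order of a squared condition number, and their error bounds grow linearly in $\vartheta$. Slow kill therefore starts from a large model and cools the cardinality down to $q$, hoping to combine the weak regularity condition of a large model with the small variance of a small one. The best cooling scheme is left open in \cite{SSB}. So is the question behind it: how much of (c) is compatible with (a) and (b), for any algorithm at all?

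We answer this question exactly. If the features have variance at most one and $\Sigma\succeq I/\kappa$, the optimal worst-case error is asymptotically
\begin{equation}\label{law}
\Big(\kappa+\frac{\kappa^2}{\vartheta}\Big)\,\frac{2\sigma^2s\log p}{n}.
\end{equation}
Three aspects of this result deserve emphasis.
\begin{itemize}
\item The term $\kappa^2/\vartheta$ is the price of the prescribed size. It dominates until $q$ reaches $\kappa s$, and it moves in the opposite direction to the variance term that motivates cooling.
\item The lower bound is unconditional. It covers every adaptive choice of quantiles, learning rates and shrinkage within the pass budget, even if the algorithm ends with an exhaustive search among the screened features.
\item The matching algorithm needs no upper bound on sparse eigenvalues and no minimum signal strength. It thus covers equally correlated designs, on which the condition numbers in \cite{SSB} grow with $q$.
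\end{itemize}

Section~\ref{sec:lower} presents the lower bounds. Section~\ref{sec:upper} gives the matching algorithm and compares the result with earlier work, and Section~\ref{sec:sum} concludes. Proofs of the theorems are in the appendix.

\emph{Notation.} We write $\mathcal J(\beta)$ for the support of $\beta$, $\one_I$ for the indicator vector of a set $I$, and $\one$ for the vector of ones. The projections onto a subspace $W$ and its complement are $\Pi_W$ and $\Pi_W^\perp$. Put $\|\beta\|_n^2=\|X\beta\|_2^2/n$ and
\[
\lambda=\sigma\sqrt{2\log p/n},
\]
so that \eqref{law} equals $(\kappa+\kappa^2/\vartheta)s\lambda^2$. The model class is
\[
\mathcal P(\kappa)=\big\{(\Sigma,\beta^*):\ \max_j\Sigma_{jj}\le1,\ \ \Sigma\succeq I/\kappa,\ \ \|\beta^*\|_0\le s,\ \ \|\beta^*\|_2\le n\sigma\big\}.
\]
The last restriction serves only to bound iteration counts. Throughout, $\kappa>1$ and $\vartheta\ge1$ are fixed, and limits are taken along sequences with
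\begin{equation}\label{regime}
s\to\infty,\qquad q/s\to\vartheta,\qquad s\log p/n\to0,\qquad n\le p.
\end{equation}
Algorithms may use the values of $s,q,\kappa,\sigma$. Running times refer to real arithmetic with Gaussian sampling.

\section{Why Is a Smaller Model Harder to Fit?}\label{sec:lower}
This section first treats algorithms with limited access to the design, and then algorithms with full access but limited time.

\subsection{A lower bound for all scalable algorithms}
\begin{definition}
A \emph{scan} is a product $X^Ta$ and a \emph{fit} is a product $Xb$. A \emph{$(T,N)$-algorithm} receives $y$ and learns about $X$ only through at most $T$ scans and $N$ fits. It may choose the vectors $a$ and $b$ adaptively, use randomness, and perform arbitrary computations.
\end{definition}

A gradient evaluation for any loss of the form $l_0(X\beta;y)$ costs one fit and one scan. A line search costs only fits. Reading a column is also a fit, so an algorithm may squeeze the design to a subset of columns and then do whatever it likes with them.

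\begin{theorem}\label{th:lower}
For every $\varepsilon>0$ there is $c=c(\kappa,\vartheta,\varepsilon)>0$ with the following property. Suppose that \eqref{regime} holds, $n,N\le p^c$ and $T\le c\,s\log p$. Then there is a prior on $\mathcal P(\kappa)$ under which every $(T,N)$-algorithm with $\|\hat\beta\|_0\le q$ satisfies, with probability tending to one,
\[
\mathcal J(\hat\beta)\cap\mathcal J(\beta^*)=\emptyset
\qquad\text{and}\qquad
\|\hat\beta-\beta^*\|_\Sigma^2\ge\Big(\kappa+\frac{\kappa^2}{\vartheta}-\varepsilon\Big)s\lambda^2 .
\]
\end{theorem}

The prior is a perturbed equal-correlation model. Draw a uniform $s$-subset $I$ of the features, let $v=\one_I/\sqrt s$, and set
\begin{equation}\label{instance}
\Sigma=(1-\tau)\{I_p-(1-\theta)vv^T\}+\tau\one\one^T,\qquad \beta^*=r\kappa\lambda\,\one_I .
\end{equation}
Here $\tau=s^{-1/2}$, $\theta=1/\{\kappa(1-\tau)\}$, and $r<1$ is a constant close to one.

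The true features nearly cancel one another. Once the common factor is removed, a coefficient of size $r\kappa\lambda$ produces a marginal covariance of only $r\lambda$, which a great many irrelevant features match by chance. The main work of the proof is to show that further scans do not help. The part of the signal that is then missed costs about $\kappa s\lambda^2$.

The common factor creates the second term. To predict well, the coefficients of $\hat\beta$ must add up to about $\kappa s\lambda$. Irrelevant features can supply this sum, but each brings its own independent variation. Spreading the sum over $q$ of them costs at least $(\kappa s\lambda)^2/q=(\kappa^2/\vartheta)s\lambda^2$.

\begin{remark}[Consequences for cooling schedules]
The experiments in \cite{SSB} use $100$ iterations and $q=1.5s$. At this model size, Theorem~\ref{th:lower} rules out a worst-case constant below $\kappa+2\kappa^2/3$ for every schedule with up to $cs\log p$ iterations, monotone or not. The effect does not depend on large sparse eigenvalues. If we take $\tau=1/q$ in \eqref{instance}, all principal submatrices of $\Sigma$ of order $2q$ have eigenvalues in $[1/\kappa,3]$, and the same proof gives the constant $\kappa+\kappa^2/(2\vartheta)$; see \eqref{risk}.
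\end{remark}

\begin{remark}[The range of $T$ is sharp]\label{rem:sharp}
With $Cs\log p$ scans and unlimited computation, $\kappa$ disappears from the error. This follows from the iterative Hessian sketch \cite{PW}. Use the scans to obtain $HX$ for a suitably scaled Gaussian matrix $H$ with $O(s\log p)$ rows. With high probability,
$|\langle HXa,HXb\rangle-\langle Xa,Xb\rangle|\le0.1\|Xa\|_2\|Xb\|_2$
whenever $a$ and $b$ have joint support of size at most $3s$. Given an $s$-sparse $\beta^-$, let $\beta^+$ minimize
$\|HX(\beta-\beta^-)\|_2^2/2-\langle X^T(y-X\beta^-),\beta\rangle$
over $s$-sparse vectors. Comparing its objective value with that of $\beta^*$ gives
\[
0.45\|X(\beta^+-\beta^*)\|_2\le0.1\|X(\beta^--\beta^*)\|_2+\max_{|J|\le2s}\|\Pi_{\mathrm{span}(X_J)}\xi\|_2 .
\]
After $O(\log n)$ steps the error is $O(s\lambda^2)$, with an absolute constant.
\end{remark}

\subsection{Extension to polynomial-time algorithms}
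The procedure in Remark~\ref{rem:sharp} takes exponential time. The next theorem shows what an efficient improvement on \eqref{law} would imply.

\begin{theorem}\label{th:poly}
For every $\varepsilon>0$ there is $c_0>0$ with the following property. Suppose that \eqref{regime} holds and $s\le d:=\lfloor p^{c_0}\rfloor$. Assume that a polynomial-time algorithm with full access to $(X,y)$ returns a $q$-sparse estimate with error at most $(\kappa+\kappa^2/\vartheta-\varepsilon)s\lambda^2$, with probability tending to one uniformly over $\mathcal P(\kappa)$. Then, for an explicit sequence $\omega\to1-1/\kappa$, a test running in time polynomial in $d$ distinguishes
\begin{equation}\label{pca}
\Nor(0,I_d)\qquad\text{from}\qquad\Nor(0,I_d-\omega vv^T)
\end{equation}
with vanishing error probabilities from $2n$ observations. Here $v=\one_I/\sqrt s$ for a uniform $s$-subset $I$ of the $d$ coordinates.
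\end{theorem}

\begin{remark}[Status of the testing problem]
Problem \eqref{pca} is sparse principal component detection with a negative spike. Problems of this type are conjectured to be hard when $n\le s^{2-\delta}$ and $s$ is a small power of $d$ \cite{BDT,KKMR}. The usual low-degree evidence also holds for our nonnegative $v$. Let $J=|I\cap I'|$ for two independent supports. By the formula in \cite{BKW}, the degree-$2D$ projection of the likelihood ratio has squared norm
$\EE\sum_{k\le D}\binom{n+k-1}{k}(\omega J/s)^{2k}$.
If $D\log(2n)\le s^2/n$, the sum is at most $\min\{e^{2nJ^2/s^2},e(2n)^D\}\le e^{2J}$. Its expectation is at most $\exp(e^2s^2/d)$, which tends to one when $s^2=o(d)$. Hardness of \eqref{pca} remains a conjecture, and none of our theorems assumes it.
\end{remark}

\section{Progressive Retaining and Random Killing}\label{sec:upper}
We now show that \eqref{law} can be attained. The main difficulty is to avoid paying twice for a true feature, once through its shrinkage bias and once through the place it takes among the $q$ survivors. The algorithm handles this by removing the penalty from every feature that has become visible. A true feature then either takes a place and causes no bias, or causes bias and leaves its place to another feature.

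\subsection{Algorithm design}
\emph{Random killing.} For $\beta\in\RR^p$, let $L_k(\beta)$ be the $\ell_1$-norm of the entries other than the $k$ largest in magnitude, and put
\begin{equation}\label{V}
V(\beta)=\min_{0\le k<q}\frac{L_k(\beta)^2}{q-k}.
\end{equation}
For the minimizing $k$, keep the $k$ largest entries. If $L_k(\beta)>0$, draw $q-k$ of the other indices independently, with probabilities proportional to $|\beta_j|$. Set those other entries to zero, and add $\mathrm{sign}(\beta_j)L_k(\beta)/(q-k)$ to entry $j$ each time it is drawn. The result is $q$-sparse and has mean $\beta$. Since $\Sigma_{jj}\le1$, its expected error is at most
\begin{equation}\label{maurey}
\|\beta-\beta^*\|_\Sigma^2+V(\beta).
\end{equation}
This is Maurey's sampling argument \cite{Pisier,SSZ}, applied to the tail of $\beta$.

\emph{Independent responses.} An irrelevant feature tends to be retained because it correlates with the noise, so removing its penalty calls for fresh noise. We obtain it by Gaussian data fission \cite{LDWR}. Fix a small $\delta>0$ and let $K=\lceil1/\delta\rceil$, $\pi_0=1-\delta$ and $\pi_1=\dots=\pi_{K+1}=\delta/(K+1)$. Draw independent $g_t\sim\Nor(0,\sigma^2I_n/\pi_t)$ and set
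\[
y^{(t)}=y+g_t-\sum_{u=0}^{K+1}\pi_ug_u,\qquad 0\le t\le K+1 .
\]
A covariance calculation shows that the vectors $\xi^{(t)}=y^{(t)}-X\beta^*$ are independent, with $\xi^{(t)}\sim\Nor(0,\sigma^2I_n/\pi_t)$.

With $\bar\lambda=\lambda/(1-\delta)$ and $R=144\kappa s\bar\lambda$, the algorithm has three steps.
\begin{enumerate}
\item \emph{Pilot.} From $y^{(0)}$, compute $\beta^\circ$ with $\|\beta^\circ-\beta^*\|_1\le R$ by the lasso continuation in Lemma~\ref{le:pilot}. Let $\mathcal G$ consist of the numbers $M=\|\beta^\circ\|_1+i\delta s\lambda$, with integers $|i|\le R/(\delta s\lambda)+1$, for which the following set is nonempty:
\[
\mathcal C_M=\{\beta:\ \|\beta-\beta^\circ\|_1\le R,\ \|\beta\|_1\le M\}.
\]
\item \emph{Retain.} Start from $B_0=\emptyset$. For $t=1,\dots,K$ and each $M\in\mathcal G$, compute $\beta^{t,M}\in\mathcal C_M$ that minimizes
\begin{equation}\label{Ft}
F_t(\beta)=\frac12\|\beta\|_n^2-\sum_{j\in B_{t-1}}\beta_j\frac{x_j^Ty^{(t)}}n-\sum_{j\notin B_{t-1}}\Big(\beta_j\frac{x_j^Ty^{(0)}}n-\bar\lambda|\beta_j|\Big)
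\end{equation}
over $\mathcal C_M$ to accuracy $s\lambda^2/\log^2n$. Then set
$B_t=B_{t-1}\cup\{j:\max_{M}|\beta_j^{t,M}|>\delta\lambda\}$.
\item \emph{Kill.} Apply random killing $\lceil\log n\rceil$ times to each $\beta^{t,M}$. Among the resulting vectors, return one with the smallest $\|y^{(K+1)}-X\beta\|_2$.
\end{enumerate}
The second step borrows the idea of multi-stage convex relaxation \cite{Zhang}. Taken together, the steps are one way to combine the growing and killing operations whose joint use was suggested in \cite{SSB}.

\subsection{Statistical accuracy and computational cost}
\begin{theorem}\label{th:upper}
Let $\vartheta>1$ and $\varepsilon>0$, and assume \eqref{regime}. For a sufficiently small $\delta=\delta(\kappa,\vartheta,\varepsilon)$, the algorithm runs in polynomial time, uses $O(\sqrt{s\log p}\,\log n)$ scans and fits, and returns $\hat\beta$ with $\|\hat\beta\|_0\le q$. Uniformly over $\mathcal P(\kappa)$, with probability tending to one,
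\[
\|\hat\beta-\beta^*\|_\Sigma^2\le\Big(\kappa+\frac{\kappa^2}{\vartheta}+\varepsilon\Big)s\lambda^2 .
\]
\end{theorem}

If $s\ge\log p$ and $n=p^{o(1)}$, this number of scans is $o(s\log p)$. Theorems~\ref{th:lower} and~\ref{th:upper} then match.

\begin{corollary}\label{cor}
Assume \eqref{regime}, $\vartheta>1$, $s\ge\log p$ and $n=p^{o(1)}$. Call a constant $A$ attainable if some algorithm with $o(s\log p)$ scans and $p^{o(1)}$ fits returns a $q$-sparse estimate with error at most $A\cdot2\sigma^2s\log p/n$, with probability tending to one uniformly over $\mathcal P(\kappa)$. The infimum of the attainable constants is exactly $\kappa+\kappa^2/\vartheta$.
\end{corollary}

The formula gives a rule for choosing the model size in the worst case. To come within a factor $1+\eta$ of the limit $\kappa$ that large models approach, the critical size is $q=\kappa s/\eta$.

\begin{remark}[Relation to earlier theory]
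The closest lower bound is due to Zhang, Wainwright and Jordan \cite{ZWJ}. Assuming $\mathbf{NP}\not\subset\mathbf{P/poly}$, they give a bound of order $\gamma^{-2}\sigma^2s^{1-\delta}\log p/n$ for polynomial-time estimators, where $\gamma$ is a restricted eigenvalue. It nearly matches their upper bound for the thresholded lasso. Their result concerns $q=s$ and a fixed design that encodes exact set cover. Theorem~\ref{th:lower} treats every $\vartheta$ on a Gaussian design, and it loses neither a power of $s$ nor a constant.

In sparse optimization, an output size of $s$ times the restricted condition number suffices to match the best $s$-sparse training loss \cite{LB,AS}. Lin, Mirrokni and Woodruff \cite{LMW} show that this exponent is optimal under a small-set expansion hypothesis. These results allow arbitrary responses and do not determine the statistical error at a given $q$. On the statistical side, standard lasso bounds \cite{BRT} and Maurey's argument give the order $\kappa+\kappa^2/\vartheta$ when $\vartheta\ge2$. Theorem~\ref{th:upper} supplies the exact constant for all $\vartheta>1$. Without the retaining step, its proof would give $\kappa+\kappa^2/(\vartheta-1)$.

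Negative spikes were used in \cite{BDT,KKMR} to give evidence that efficient sparse regression can need about $s^2$ samples. We take the idea of hiding the support in such a spike from these papers, which place no constraint on the output size. Our query bound uses truncated likelihood ratios, in the spirit of the eigenvector lower bounds in \cite{SER}. Optimal errors of first-order methods for designs with independent entries are derived in \cite{CMW}.
\end{remark}

\section{Summary}\label{sec:sum}
This paper determined the joint cost of a prescribed model size and a limited number of passes in correlated sparse regression. In units of $2\sigma^2s\log p/n$, it is $\kappa+\kappa^2/\vartheta$. The first term pays for true features that cannot be found. The second pays for replacing their common component with only $q$ substitutes. Cooling cannot remove either term, and progressive retaining followed by random killing attains their sum.

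The result is a worst-case and asymptotic one. It does not conflict with the good performance of slow kill on particular designs, and we have not studied the new algorithm numerically. The exact constant when $n$ is a fixed power of $p$, and the upper bound at $q=s$, remain open.

\appendix
\subsection{Proof of Theorem \ref{th:lower}}
We use two lemmas, which are proved after the theorem. The first says that matrix-vector products cannot locate a negative spike.

\begin{lemma}\label{le:hide}
Let $v=\one_I/\sqrt s$ for a uniform $s$-subset $I$ of $\{1,\dots,d\}$. Given $v$, let $G\in\RR^{n\times d}$ have independent $\Nor(0,I_d-\omega vv^T)$ rows, where $\omega=1-\nu^2$ and $0<\nu<1$. An algorithm adaptively makes at most $T$ scans $G^Ta$ and $N$ fits $Gb$. Let $W$ be the span of the vectors $b$. If $d\to\infty$,
\[
s,n,N\le d^{1/20}\qquad\text{and}\qquad T\{1+\log(1/\nu)\}\le (s\log d)/8,
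\]
then $\PP(\|\Pi_Wv\|_2^2>d^{-1/8})\to0$, uniformly over algorithms.
\end{lemma}

The second is a simple case of the undetectability of sparse Gaussian mixtures \cite{DJ}.

\begin{lemma}\label{le:shift}
For each $r_1\in(0,1)$ there is $c_0\in(0,1/2)$ with the following property. Let $k\le p^{c_0}$, $m\ge p-p^{c_0}$ and $0\le a\le r_1\sqrt{2\log p}$, and let $U$ be a uniform $k$-subset of $\{1,\dots,m\}$. The total variation distance between $\Nor(0,I_m)$ and the mixture $\Nor(a\one_U,I_m)$ tends to zero as $p\to\infty$, uniformly in $k,m,a$.
\end{lemma}

Choose $r\in(0,1)$ with $r^2(\kappa+\kappa^2/\vartheta)>\kappa+\kappa^2/\vartheta-\varepsilon$, and use the prior \eqref{instance}. Write $\beta^*=b_*v$, where $b_*=r\kappa\lambda\sqrt s=o(\sigma)$. For large $s$ we have $\theta<1$. Hence $\Sigma_{jj}\le1$ and $\Sigma\succeq(1-\tau)\theta I=I/\kappa$, so the prior is supported on $\mathcal P(\kappa)$.

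\emph{Step 1: the error of an estimate that misses $v$.} For any $\beta$,
\[
\|\beta-\beta^*\|_\Sigma^2=(1-\tau)\big\{\|\beta\|_2^2-(1-\theta)\langle v,\beta\rangle^2-2\theta b_*\langle v,\beta\rangle+\theta b_*^2\big\}+\tau(\one^T\beta-b_*\sqrt s)^2 .
\]
Suppose that $\|\beta\|_0\le q$ and $|\langle v,\beta\rangle|\le\eta\|\beta\|_2$, with $0\le\eta<1/2$. The expression in braces is then at least $(1-2\eta)(\|\beta\|_2^2+\theta b_*^2)$. Use $\|\beta\|_2^2\ge(\one^T\beta)^2/q$ and minimize over the value of $\one^T\beta$. This gives
\begin{equation}\label{risk}
\|\beta-\beta^*\|_\Sigma^2\ge(1-2\eta)\,b_*^2\Big\{\frac1\kappa+\frac{s}{q/(1-\tau)+1/\tau}\Big\}
=(1-2\eta)\,r^2\Big(\kappa+\frac{\kappa^2}{\vartheta}+o(1)\Big)s\lambda^2 .
\end{equation}
By the case $\eta=0$, it suffices to prove that $\mathcal J(\hat\beta)\cap I=\emptyset$ with probability tending to one.

\emph{Step 2: isolating the information in $y$.} Write $X=\sqrt{1-\tau}\,Z+\sqrt\tau f\one^T$. Here $f\sim\Nor(0,I_n)$, and $Z$ is independent of $f$ with rows $\Nor(0,I_p-(1-\theta)vv^T)$. Then
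\[
y=b_*\sqrt{\tau s}\,f+\sigma_ww,\qquad \sigma_ww=b_*\sqrt{1-\tau}\,Zv+\xi,\qquad \sigma_w^2=\sigma^2+b_*^2/\kappa .
\]
The vector $w$ is standard Gaussian, and $f,w,I$ are independent. Given these three, row $i$ of $Z$ is $\Nor(\gamma w_iv,I_p-\omega vv^T)$, independently over $i$, where
\[
\gamma=b_*\theta\sqrt{1-\tau}/\sigma_w\to0,\qquad \omega=1-\theta+\gamma^2,\qquad \nu^2:=1-\omega\to1/\kappa .
\]
Let $O=O(w)$ be an orthogonal matrix with first column $w/\|w\|_2$, and write $Z=O\tilde Z$. Given $(f,w,I)$, the rows of $\tilde Z$ are independent. Rows $2,\dots,n$ are $\Nor(0,I_p-\omega vv^T)$. The first row is $\Nor(a\one_I,I_p-\omega vv^T)$, with
\[
a=\gamma\|w\|_2/\sqrt s=(r+o_P(1))\sqrt{2\log p}.
\]

\emph{Step 3: two changes of the first row.} Fix $r_1\in(r,1)$, take $c_0$ from Lemma~\ref{le:shift}, and let $d=\lfloor p^{c_0}\rfloor$. We will choose $c<c_0/20$, so that $s\le d$. Let $\mathsf M_0$ be the joint law of $(I,f,w,\tilde Z)$ just described.

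Let $\mathsf M_1$ be the same law with the first row replaced by $\Nor(a\one_I,I_p)$. This changes the variance of a single Gaussian coordinate from $\nu^2$ to $1$. Since $\nu^2\to1/\kappa$, both likelihood ratios are tight, so $\mathsf M_0$ and $\mathsf M_1$ are mutually contiguous.

Let $\mathsf M_2$ have first row $\Nor(a\one_{\mathcal D},I_p)$ instead, where $\mathcal D$ is a uniform superset of $I$ of size $d$. Given $(I,f,w)$, the laws $\mathsf M_1$ and $\mathsf M_2$ differ only in the first-row entries outside $I$, and these are independent of the other entries. Lemma~\ref{le:shift}, with $m=p-s$ and $k=d-s$, shows that their total variation distance tends to zero. Therefore
\begin{equation}\label{contig}
\mathsf M_0(\mathcal E)\to0\quad\Longleftrightarrow\quad\mathsf M_2(\mathcal E)\to0
\end{equation}
for every sequence of events $\mathcal E$, which may also involve the algorithm's random seed.

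\emph{Step 4: simulation.} Under $\mathsf M_2$, the set $\mathcal D$ is uniform and $I$ is a uniform subset of it. Let $G$ be the submatrix of $\tilde Z$ with rows $2,\dots,n$ and columns $\mathcal D$. Given $\mathcal D$, the matrix $G$ has the law in Lemma~\ref{le:hide}, with $n-1$ rows. The vectors $f,w,y$ and the other entries of $\tilde Z$ are conditionally independent of $(I,G)$, so a simulator can generate them itself. It can then answer each scan or fit of $X$ with one scan or fit of $G$.

When the algorithm stops, let the simulator also read the columns of $G$ in $\mathcal J(\hat\beta)\cap\mathcal D$. The total number of fits is at most $N+q\le2p^c$ for large $p$. The conditions of Lemma~\ref{le:hide} hold if $c$ is small enough. If $\mathcal J(\hat\beta)$ meets $I$, then $\|\Pi_Wv\|_2^2\ge1/s>d^{-1/8}$. This event has vanishing probability under $\mathsf M_2$, and by \eqref{contig} also under $\mathsf M_0$. \hfill$\square$

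\medskip
\noindent\textbf{Proof of Lemma \ref{le:hide}.}
We begin with a Gaussian inequality. For $0<\varsigma\le1$, let $\phi$ be the density of $\Nor(m,\varsigma^2)$ relative to $\Nor(0,1)$, and define its \emph{cost} as $C(\phi)=m^2/2+\log(1/\varsigma)$. For $k\ge1$ and standard normal $g$, direct integration gives
\[
\EE\,\phi(g)^k=\varsigma^{1-k}D^{-1/2}\exp\{k(k-1)m^2/(2D)\},\qquad D=k-(k-1)\varsigma^2\ge1 .
\]
Thus $\|\phi\|_k\le\exp\{(k-1)C(\phi)\}$. If $g,g'$ are jointly Gaussian standard normals with correlation $\varrho$, Gaussian hypercontractivity \cite{Nelson} states that $\EE\phi(g)\phi'(g')\le\|\phi\|_{1+|\varrho|}\|\phi'\|_{1+|\varrho|}$. Hence
\begin{equation}\label{hyper}
\EE\,\phi(g)\phi'(g')\le\exp\big[\,|\varrho|\{C(\phi)+C(\phi')\}\big].
\end{equation}

\emph{The law of an answer.} By fixing its seed, we may assume that the algorithm is deterministic. At any time, let $A\subset\RR^n$ and $W\subset\RR^d$ be the spans of the earlier scan and fit vectors. We may assume that a new query is a unit vector $a\perp A$ or $b\perp W$. We may also return only the new part of its answer, which is $\Pi_W^\perp G^Ta$ or $\Pi_A^\perp Gb$. Put
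\[
\alpha=\|\Pi_Wv\|_2^2,\qquad \bar v=\Pi_W^\perp v,\qquad z=\Pi_A^\perp G\,\Pi_Wv,
\]
and let $\Gamma$ be the sum of the squared norms of the earlier fit answers. These quantities are determined by $v$ and the earlier answers. Since $A$ only grows, $\|z\|_2^2\le\alpha\Gamma$.

Each query is a function of the earlier answers, so we may condition on these answers as if the queries had been fixed in advance. A row $x$ of $G$ has density proportional to $\exp\{-\|x\|_2^2/2-\omega\langle v,x\rangle^2/(2\nu^2)\}$. Completing the square shows that the unseen block $\Pi_A^\perp G\,\Pi_W^\perp$ is conditionally Gaussian, with independent rows in any orthonormal basis of $A^\perp$, and with
\begin{equation}\label{cond}
\text{mean }\ -\frac{\omega\,z\bar v^T}{1-\omega\alpha},\qquad\text{row covariance }\ \Pi_W^\perp-\frac{\omega\,\bar v\bar v^T}{1-\omega\alpha}.
\end{equation}

Let $\delta_0=d^{-1/8}$, which we may assume is at most $1/4$. Call a query \emph{safe for $v$} if $\Gamma\le1/\delta_0$ before it is answered, and $\|\Pi_Wv\|_2^2\le\delta_0$ once the query has been added to its span. After an unsafe query, all later ones are unsafe. At a safe query $\|z\|_2\le1$, and \eqref{cond} gives the following.
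\begin{itemize}
\item A safe scan returns a standard Gaussian vector in $W^\perp$, except in the direction $\bar v/\|\bar v\|_2$. In that direction the squared mean is at most $1/(1-\alpha)\le2$, and the variance is $\nu^2/(1-\omega\alpha)\in[\nu^2,1]$. The cost is at most $1+\log(1/\nu)$.
\item A safe fit $b$ returns independent Gaussian coordinates in $A^\perp$. The mean has squared norm at most $4\langle b,v\rangle^2$, and the variances lie in $[1-2\langle b,v\rangle^2,1]$. The costs of the coordinates add up to at most $4n\langle b,v\rangle^2$. Over all safe fits they add up to at most $4n\delta_0$.
\end{itemize}

\emph{A second moment.} Let $\PP_0$ be the law of the transcript when all answers are standard Gaussian in their subspaces. Let $\QQ_v$ be its law when safe queries are answered according to \eqref{cond} and unsafe ones as under $\PP_0$. The density $\Lambda_v=d\QQ_v/d\PP_0$ is a product with one factor per query.

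Take two vectors $v,v'$ whose supports share $J$ indices. If a query is unsafe for either vector, the product of its two factors has conditional mean one under $\PP_0$. If a scan is safe for both, the two special directions have inner product at most $(J/s+\delta_0)/(1-\delta_0)\le2(J/s+\delta_0)$ in absolute value. Apply \eqref{hyper} with this correlation to scans, and with $\varrho=1$ to each coordinate of a fit. The resulting bounds are known before the query is answered, and their product is bounded on every transcript. Successive conditioning gives
\begin{equation}\label{second}
\EE_0\Lambda_v\Lambda_{v'}\le\exp\big[4T\{1+\log(1/\nu)\}(J/s+\delta_0)+8n\delta_0\big]\le2\,d^{J/2}
\end{equation}
for large $d$. For independent uniform supports, $\PP(J=j)\le(s^2/d)^j/j!$. With $u=s^2/\sqrt d\to0$, we get
\begin{equation}\label{overlap}
\EE\,d^{J/2}\le e^u=O(1),\qquad \EE\,(J/s)^2d^{J/2}\le(u+u^2)e^u/s^2=O(d^{-1/2}).
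\end{equation}

\emph{Unsafe queries are rare.} Let $\QQ$ be the joint law of a uniform $v$ and a transcript drawn from $\QQ_v$. From now on, $\Gamma$ and $W$ denote final values. Since $\EE_0\Gamma\le nN$, the Cauchy--Schwarz inequality with \eqref{second} and \eqref{overlap} yields
\[
\QQ(\Gamma>1/\delta_0)\le\{\EE_0(\EE_v\Lambda_v)^2\}^{1/2}(nN\delta_0)^{1/2}\to0 .
\]
The projection $\Pi_W$ is a function of the transcript and has $\|\Pi_W\|_F\le\sqrt N$. Therefore
\[
\EE_\QQ\|\Pi_Wv\|_2^2=\EE_0\big\langle\Pi_W,\EE_v[\Lambda_vvv^T]\big\rangle
\le\sqrt N\,\big\{\EE_{v,v'}\langle v,v'\rangle^2\,\EE_0\Lambda_v\Lambda_{v'}\big\}^{1/2}=O(\sqrt N\,d^{-1/4})=o(\delta_0).
\]
By Markov's inequality, the $\QQ$-probability of an unsafe query tends to zero. The true law agrees with $\QQ$ until the first unsafe query is posed, so this event has the same probability under the true law. If no query is unsafe, then $\|\Pi_Wv\|_2^2\le\delta_0$. \hfill$\square$

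\medskip
\noindent\textbf{Proof of Lemma \ref{le:shift}.}
Add the $k$ shifts one at a time, conditioning on the positions already used. It suffices to bound the effect of one shift placed uniformly among $m'\ge p/2$ coordinates. Its likelihood ratio is the average of $\ell(g_j)=\exp(ag_j-a^2/2)$ over these coordinates.

Fix $r_2\in(r_1,1)$ and split $\ell$ at the point $u=r_2\sqrt{2\log p}$. The upper part has mean $\PP(a+g>u)\le p^{-(r_2-r_1)^2}$. The lower part is bounded by $e^{u^2/2}=p^{r_2^2}$ and has mean at most one, so its variance is at most $p^{r_2^2}$. One shift therefore changes the law by at most $p^{-(r_2-r_1)^2}+p^{-(1-r_2^2)/2}$ in total variation. Any positive $c_0$ smaller than both $(r_2-r_1)^2$ and $(1-r_2^2)/2$ will do. \hfill$\square$

\subsection{Proof of Theorem \ref{th:poly}}
Choose $r<1$ and $\eta>0$ with $(1-2\eta)r^2(\kappa+\kappa^2/\vartheta)>\kappa+\kappa^2/\vartheta-\varepsilon$, and take $c_0$ and $\omega$ from the preceding proof. Use $n-1$ of the observations as the matrix $G$. Build $(X,y)$ as in Step~4 and run the assumed algorithm for its polynomial time bound. Since $p$ is polynomial in $d$, so is the total time.

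Under the alternative in \eqref{pca}, the data follow $\mathsf M_2$. By \eqref{contig}, the assumed error bound holds with probability tending to one. Then \eqref{risk} forces $|\langle v,\hat\beta\rangle|>\eta\|\hat\beta\|_2$. So a new observation has variance at most $1-\omega\eta^2$ in the direction $\hat\beta_{\mathcal D}/\|\hat\beta_{\mathcal D}\|_2$. Under the null hypothesis, its variance is one in every direction.

Reject the null if $\hat\beta_{\mathcal D}\ne0$ and the unused observations have empirical second moment below $1-\omega\eta^2/2$ in that direction. By Chebyshev's inequality, both error probabilities tend to zero. \hfill$\square$

\subsection{Proof of Theorem \ref{th:upper}}
Fix $\delta<\min\{1/2,(\vartheta-1)/2\}$ and let $S\supset\mathcal J(\beta^*)$ have size $s$. All estimates below are uniform over $\mathcal P(\kappa)$. With probability tending to one,
\begin{gather}
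\max_j\|x_j\|_2^2/n\le1+o(1),\qquad \|X^T\xi^{(0)}/n\|_\infty\le\bar\lambda,\label{ev1}\\
\|\Delta\|_n=(1+o(1))\|\Delta\|_\Sigma\quad\text{whenever }\|\Delta\|_0\le q+s,\label{ev2}\\
\|\Delta\|_\Sigma\le(1+o(1))\big\{\|\Delta\|_n+2\sqrt{\log p/n}\,\|\Delta\|_1\big\}\quad\text{for all }\Delta.\label{ev3}
\end{gather}
Statements \eqref{ev1} and \eqref{ev2} follow from Gaussian tail and singular value bounds, with a union bound. For \eqref{ev3} we use \cite[Theorem 1]{ZKSS}, in the form quoted in \cite{KKMR}. It says the following. Let $F$ be continuous, and suppose that $x\sim\Nor(0,\Sigma)$ satisfies $\langle\Delta,x\rangle\le F(\Delta)$ for all $\Delta$ with probability at least $1-\delta'$. If $n\ge196\eta^{-2}\log(12/\delta')$, then with probability at least $1-4\delta'$,
\[
n\|\Delta\|_\Sigma^2\le(1+\eta)\{\|X\Delta\|_2+F(\Delta)\}^2\quad\text{for all }\Delta .
\]
We apply it with $F(\Delta)=2\sqrt{\log p}\,\|\Delta\|_1$ and $\delta'=2/p$.

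We also use the accelerated gradient method in the $\ell_1$ geometry \cite{NN}. Let $\varphi$ be convex with $\|\nabla\varphi(\beta)-\nabla\varphi(\beta')\|_\infty\le2\|\beta-\beta'\|_1$, and let $\psi$ be a weighted $\ell_1$-norm. Over a closed convex set of $\ell_1$-diameter at most $2R'$, the method minimizes $\varphi+\psi$ to accuracy $e$ with
\begin{equation}\label{agd}
O\big(1+R'\sqrt{\log p/e}\,\big)
\end{equation}
evaluations of $\nabla\varphi$. By \eqref{ev1}, our quadratic losses satisfy this smoothness condition. Each evaluation costs one fit and one scan. The remaining operations are explicit convex programs that do not involve $X$.

\begin{lemma}\label{le:pilot}
On the events \eqref{ev1} and \eqref{ev3}, for large $p$, a vector $\beta^\circ$ with $\|\beta^\circ-\beta^*\|_1\le R$ can be computed from $y^{(0)}$ with $O(\sqrt{s\log p}\,\log n)$ scans and fits.
\end{lemma}

\emph{Step 1: cost and noise.} The numbers $K$ and $|\mathcal G|$ are bounded. By \eqref{agd}, each $\beta^{t,M}$ takes $O(\sqrt{s\log p}\,\log n)$ scans and fits. The final selection takes $O(\log n)$ fits. With Lemma~\ref{le:pilot}, this proves the claim about cost.

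Every $\beta^{t,M}$ is within $2R$ of $\beta^*$ in the $\ell_1$-norm. It therefore has at most $s+2R/(\delta\lambda)$ entries above $\delta\lambda$ in magnitude, and so $|B_K|=O(s)$. Define $\zeta^t_j=x_j^T\xi^{(t)}/n$ for $j\in B_{t-1}$, and $\zeta^t_j=x_j^T\xi^{(0)}/n$ otherwise. The set $S$ is fixed, and $\xi^{(t)}$ is independent of $(X,B_{t-1})$. Consequently, for all $t\le K$,
\begin{equation}\label{fresh}
\|\zeta^t_{S\cup B_{t-1}}\|_2^2=O_P(s\sigma^2/n)=o_P(s\lambda^2).
\end{equation}

\emph{Step 2: a good round.} The sets $S\cap B_t$ increase with $t$. Hence some $t\le K$ satisfies $|S\cap(B_t\setminus B_{t-1})|\le\delta s$. Fix such a $t$. Also fix $M\in\mathcal G$ with $\|\beta^*\|_1\le M\le\|\beta^*\|_1+\delta s\lambda$, so that $\beta^*\in\mathcal C_M$. Write
\[
B=B_{t-1},\qquad\tilde\beta=\beta^{t,M},\qquad\Delta=\tilde\beta-\beta^*,\qquad h=|S\setminus B|/s .
\]
Up to an additive constant,
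$F_t(\beta)=\|\beta-\beta^*\|_n^2/2-\langle\zeta^t,\beta-\beta^*\rangle+\bar\lambda\|\beta_{B^c}\|_1$.
Let $u=1/\log n$. The point $\tilde\beta-u\Delta$ is feasible, so $F_t(\tilde\beta)\le F_t(\tilde\beta-u\Delta)+u^2s\lambda^2$. Using the convexity of the penalty and dividing by $u$, we obtain
\[
(1-u/2)\|\Delta\|_n^2\le\langle\zeta^t,\Delta\rangle+\bar\lambda\big(\|\beta^*_{B^c}\|_1-\|\tilde\beta_{B^c}\|_1\big)+us\lambda^2 .
\]
By \eqref{ev1}, the coordinates outside $S\cup B$ contribute at most zero to the right-hand side. By \eqref{fresh} and $\|\Delta\|_2\le\sqrt\kappa\,\|\Delta\|_\Sigma$, it follows that
\[
(1-u/2)\|\Delta\|_n^2\le\big\{\bar\lambda\sqrt{hs}+o_P(\sqrt s\lambda)\big\}\sqrt\kappa\,\|\Delta\|_\Sigma+o(s\lambda^2).
\]
Since $\|\Delta\|_1\le2R$ and $s\log p=o(n)$, \eqref{ev3} gives $\|\Delta\|_\Sigma\le(1+o(1))\|\Delta\|_n+o(\sqrt s\lambda)$. Solving the quadratic inequality, we find
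\begin{equation}\label{bias}
E:=\frac{\|\Delta\|_\Sigma}{\sqrt s\,\lambda}\le\frac{\sqrt{\kappa h}}{1-\delta}+o_P(1).
\end{equation}

\emph{Step 3: the cost of killing.} The constraint $\|\tilde\beta\|_1\le M$ implies
\[
\|\tilde\beta_{S^c}\|_1\le\|\Delta_S\|_1+\delta s\lambda\le(\sqrt\kappa E+\delta)s\lambda .
\]
The entries of $\tilde\beta$ in $S\setminus B_t$ are at most $\delta\lambda$ in magnitude. So the $\ell_1$-norm of $\tilde\beta$ outside $S\cap B_t$ is at most $(\sqrt\kappa E+2\delta)s\lambda$. Moreover, $|S\cap B_t|\le(1-h+\delta)s$. Take $k=|S\cap B_t|$ in \eqref{V} and use \eqref{bias}:
\[
\frac{\|\Delta\|_\Sigma^2+V(\tilde\beta)}{s\lambda^2}
\le E^2+\frac{(\sqrt\kappa E+2\delta)^2}{q/s-1+h-\delta}
\le\kappa h+\frac{\kappa^2h}{\vartheta-1+h}+C\delta+o_P(1),
\]
where $C$ depends only on $\kappa$ and $\vartheta$. The main term increases in $h\in[0,1]$, so it is at most $\kappa+\kappa^2/\vartheta$.

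By \eqref{maurey} and Markov's inequality, one random killing of $\tilde\beta$ has error at most $(1+\delta)\{\|\Delta\|_\Sigma^2+V(\tilde\beta)\}$ with conditional probability at least $\delta/(1+\delta)$. With probability tending to one, at least one of the $\lceil\log n\rceil$ repetitions achieves this.

\emph{Step 4: selection.} There are $O(\log n)$ candidates, and $\xi^{(K+1)}$ is independent of them and of $X$. A Gaussian maximal inequality gives
\[
|\langle\xi^{(K+1)},X(\beta-\beta^*)\rangle|/n\le o_P(\sqrt s\lambda)\,\|\beta-\beta^*\|_n
\]
simultaneously for all candidates $\beta$. Therefore $\|\hat\beta-\beta^*\|_n$ exceeds the smallest value among the candidates by at most $o_P(\sqrt s\lambda)$. All candidates are $q$-sparse, so \eqref{ev2} transfers the bound of Step~3 to $\|\hat\beta-\beta^*\|_\Sigma$. Choosing $\delta$ small completes the proof. \hfill$\square$

\medskip
\noindent\textbf{Proof of Lemma \ref{le:pilot}.}
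Suppose that $\beta^*$ lies in a known $\ell_1$-ball of radius $R'\ge R$. Let $\lambda'=R'/(72\kappa s)$, so that $\lambda'\ge2\bar\lambda$. Minimize $\|y^{(0)}-X\beta\|_2^2/(2n)+\lambda'\|\beta\|_1$ over the ball to accuracy $s\lambda'^2$. By \eqref{agd}, this takes $O(\sqrt{s\log p})$ scans and fits.

Let $\Delta$ be the error of the solution. Comparing with $\beta^*$ and using \eqref{ev1} gives
\[
\|\Delta\|_n^2+\lambda'\|\Delta\|_1\le4\lambda'\|\Delta_S\|_1+2s\lambda'^2 .
\]
For large $p$, \eqref{ev3} gives $\|\Delta_S\|_1\le\sqrt{\kappa s}\,\|\Delta\|_\Sigma\le2\sqrt{\kappa s}\,\|\Delta\|_n+\|\Delta\|_1/8$. Hence
\[
\lambda'\|\Delta\|_1/2\le8\lambda'\sqrt{\kappa s}\,\|\Delta\|_n-\|\Delta\|_n^2+2s\lambda'^2\le18\kappa s\lambda'^2,
\]
that is, $\|\Delta\|_1\le R'/2$. Start from the ball of radius $\sqrt s\,n\sigma$ about zero and recenter at each solution. After $O(\log n)$ halvings, the radius is at most $R$. \hfill$\square$

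\end{document}
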